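# Computable Bayesian Compression without Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dębowski proved that a computable Bayesian mixture compresses parameter-typical data optimally exactly when the parameter is Martin-Löf random, provided that its digits can be learned from a computable amount of data. We find a criterion that needs no such proviso. In every computable model, for every parameter in the support of the prior and almost all data, the mixture is optimal if and only if the posterior mean of the parameter's impossibility level stays bounded. A variant of this mean gives the regret at each sample size up to a term bounded in probability. For parameter sets that are unions of effectively closed sets, we also give a measure-theoretic condition that is necessary and sufficient for the original dichotomy to hold under all computable priors absolutely continuous with respect to a given one. Finally, we refute Dębowski's conjecture on conditionally random sequences and prove a corrected version.

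## 1 Introduction

A prior can be read as a claim that the digits of an individual parameter are algorithmically random. If the claim is false, one expects the data to be compressible beyond what the Bayesian code achieves. Dębowski [1, Theorem 2] made this precise. For a recursive kernel $P$, a recursive prior $Q$, and the mixture $Y=\int P_\theta\,dQ(\theta)$, he proved the dichotomy

$$P_\theta(\mathcal L_Y)=\begin{cases}1&\text{if }\theta\in\mathcal L_Q,\\ 0&\text{if }\theta\notin\mathcal L_Q.\end{cases}\tag{1}$$

Here $\mathcal L_Q$ and $\mathcal L_Y$ are the sets of Martin-Löf random sequences. The latter consists of the data on which no enumerable semimeasure beats $Y$ by an unbounded factor. The upper line of (1) goes back to Vovk and V'yugin [2]. For the lower line, [1] assumes that the posterior satisfies

$$\lim_{m\to\infty}Q\big(\theta^m\mid x^{\tau(\theta^m)}\big)=1\tag{2}$$

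for a recursive function $\tau$, all $\theta$, and $P_\theta$-almost all $x$. Superscripts denote prefixes.

Assumption (2) excludes models in which part of the parameter stays hidden. In such models $P_\theta(\mathcal L_Y)$ can be any number in $[0,1]$. Our main result is that an exact criterion nevertheless holds for *all* recursive models. For every $\theta$ in the support of $Q$ and $P_\theta$-almost all $x$,

$$x\in\mathcal L_Y\iff\sup_n\int\mathcal I(\theta';Q)\,dQ(\theta'\mid x^n)<\infty,\tag{3}$$

where the impossibility level $\mathcal I(\theta';Q)$ is finite exactly for $\theta'\in\mathcal L_Q$. The right-hand side involves the Kolmogorov complexity of parameter strings only. Thus whatever regularity a competing code exploits in model-typical data, it shows up as posterior mass on compressible parameters. The theorem of [1] follows, and the recursiveness of $\tau$ turns out to be superfluous. We also determine when (1) itself holds under every recursive reweighting of the prior.

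Later work on this topic has mostly concerned identifiable models. Takahashi [3,4] related consistency of the posterior to disjointness of the sections of the set of random pairs $(x,\theta)$. These sections are empty for nonrandom $\theta$. Consistency at Schnorr random parameters is treated in [5], effectively orthogonal classes in [6], and mixtures of ergodic and Bernoulli measures in [7,8].

The closest precedents for the new direction of (3) lie elsewhere. Vereshchagin and Vitányi [9, Theorem 3] showed by an online covering argument that a string typical of one set in a family has a nearly optimal two-part code in that family; see also [10]. Ryabko [11] showed that a suitable Bayesian mixture matches the expected loss of any given predictor over a model. These results have errors of order $\log n$, which are too large to decide membership in $\mathcal L_Y$. Our covering lemma tolerates an exceptional event of small probability and loses only a constant.

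The paper proceeds as follows. Section 2 bounds the regret of $Y$ and derives (3). Section 3 treats models whose parameter is determined up to a bounded ambiguity. Section 4 gives examples that delimit the results. Section 5 settles the conjecture stated after Theorem 2 in [1].

We use an alphabet $\mathbb X$ for the data, finite or equal to $\mathbb N$, and a finite alphabet $\mathbb Y$ for the parameter. The letters $s\in\mathbb X^*$ and $v,w\in\mathbb Y^*$ denote strings, while $x$ and $\theta$ denote infinite sequences. The cylinder of sequences extending $w$ is $[w]$, and $Q(w)$ abbreviates $Q([w])$, likewise for other measures. Logarithms are binary, and $K$ is prefix complexity. We write $\lesssim$ for inequality up to a constant factor, and we put $0/0=0$ and $r/0=\infty$ for $r>0$.

**Definition 1.** *A* recursive model $(P,Q)$ *consists of a Borel set $\Theta\subset\mathbb Y^{\mathbb N}$, a recursive probability measure $Q$ with $Q(\Theta)=1$, and probability measures $P_\theta$ on $\mathbb X^{\mathbb N}$ such that one machine, given any $\theta\in\Theta$ as an oracle, approximates $P_\theta(s)$ to any requested precision. Put*

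$$T(s,w):=\int_{[w]}P_\theta(s)\,dQ(\theta),\qquad Y(s):=\int P_\theta(s)\,dQ(\theta),\qquad Q(w\mid s):=\frac{T(s,w)}{Y(s)}.$$

*Let $W:=\{w:Q(w)>0\}$. A parameter $\theta\in\Theta$ is* supported *if all its prefixes lie in $W$. The* posterior impossibility level *is*

$$\mathcal J(s):=\sum_{w\in W}\frac{2^{-K(w)}}{Q(w)}\,Q(w\mid s).\tag{4}$$

*Remark:* Condition (2) forces all parameters to be supported. For $w\in W$, we write $Q_w$ for the prior conditioned on $[w]$, and $Y_w(s):=T(s,w)/Q(w)$ for the corresponding mixture.

The next notion is used from Section 3 on. It makes no reference to computability.

**Definition 2.** *A model is* $C$-ambiguous *if for every $w\in\mathbb Y^*$ there is a Borel set $A_w\subset\mathbb X^{\mathbb N}$ such that*

$$P_\theta(A_w)=1\ \text{ for all }\theta\in\Theta\cap[w],\qquad Y(A_w)\le C\,Q(w).\tag{5}$$

For instance, call a Borel map $f$ a *perfect estimator* if $P_\theta(f(x)=\theta)=1$ for all $\theta\in\Theta$. A model with a perfect estimator is 1-ambiguous, with $A_w=f^{-1}([w])$.

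## 2 Bounds for the Regret in an Arbitrary Model

We rely on the following conventions and facts.

(i) A nonnegative function on finite objects is *enumerable* if it is the limit of a recursive nondecreasing sequence of rational approximations. By the coding theorem [12], every enumerable $a$ with $\sum_u a(u)<\infty$ satisfies $a(u)\lesssim2^{-K(u)}$.

(ii) A set is *effectively open* if it is a recursively enumerable union of cylinders, and *effectively closed* if its complement is effectively open. The cylinders can be taken disjoint: use the minimal strings $s$ that have a prefix enumerated within $|s|$ steps.

(iii) A *$\mu$-test* is a $\mu$-integrable function $t$ with values in $[0,\infty]$ that is lower semicomputable, i.e., $\{t>r\}$ is effectively open uniformly in the rational $r$.

(iv) A halting computation of the kernel reads a finite prefix $v$ of the oracle, so it certifies an approximation of $P_\theta(s)$ on all of $\Theta\cap[v]$. Hence $P_\theta(s)$ is continuous on $\Theta$, and

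$$\lim_{m\to\infty}Y_{\theta^m}(s)=P_\theta(s)\quad\text{for supported }\theta.\tag{6}$$

In particular, for supported $\theta$ we have $Y(x^n)>0$ for all $n$, $P_\theta$-almost surely. The supremum of the certified nonnegative lower bounds extends $P_\theta(s)$ to a lower semicomputable function of $\theta\in\mathbb Y^{\mathbb N}$.

(v) The function $T$ is recursive, since we can collect certificates of a given precision until their cylinders have $Q$-measure close to 1. The set $W$ is recursively enumerable, and $Y_w(s)$ can be computed to any precision for $w\in W$.

For a recursive probability measure $\mu$ on either sequence space, put

$$\mathcal I(x;\mu):=\sup_{n\ge0}\frac{2^{-K(x^n)}}{\mu(x^n)},\qquad \mathcal S(x;\mu):=\sum_{n\ge0}\frac{2^{-K(x^n)}}{\mu(x^n)},\qquad \mathcal L_\mu:=\{x:\mathcal I(x;\mu)<\infty\}.$$

By the Kraft inequality, $\mathcal S(\cdot;\mu)$ is a $\mu$-test with integral at most 1. The first two lemmas are known. We include proofs that cover countable alphabets.

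**Lemma 1 (cf. [13,14]).** *Every $\mu$-test $t$ satisfies $t\lesssim\mathcal I(\cdot;\mu)$. Moreover, $\sup_nV(x^n)/\mu(x^n)<\infty$ for every enumerable semimeasure $V$ and every $x\in\mathcal L_\mu$.*

*Proof.* For $k\ge0$, enumerate $\{t>2^k\}$ as a disjoint union of cylinders $[s]$, $s\in S_k$. The function $s\mapsto\sum_{k:\,s\in S_k}2^k\mu(s)$ is enumerable and its sum is at most $2\int t\,d\mu$. Hence $2^k\mu(s)\lesssim2^{-K(s)}$ for $s\in S_k$. So $t(x)>2^k$ implies $2^k\lesssim\mathcal I(x;\mu)$. The term $n=0$ bounds $\mathcal I$ away from zero, and the first claim follows.

The supremum in the second claim exceeds $r$ with $\mu$-probability at most $1/r$. Its square root is therefore a $\mu$-test. $\square$

In particular, $\mathcal I\le\mathcal S\lesssim\mathcal I$. Since $\mathcal J(s)=\int\mathcal S(\theta;Q)\,dQ(\theta\mid s)$, the level $\mathcal J(x^n)$ equals the integral in (3) up to a constant factor.

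**Lemma 2 (cf. [2]).** *In a recursive model, $P_\theta(\mathcal L_Y)=1$ for all $\theta\in\Theta\cap\mathcal L_Q$.*

*Proof.* With the kernel extended as in (iv), the function $h(\theta):=\sum_s2^{-K(s)}P_\theta(s)/Y(s)$ is a $Q$-test. It is thus finite on $\mathcal L_Q$. On $\Theta$ it equals $\int\mathcal S(x;Y)\,dP_\theta(x)$. $\square$

The key step converts enumerable weights on data strings into enumerable weights on parameter strings. The charging argument is in the spirit of online primal–dual algorithms [15].

**Lemma 3 (covering).** *Fix a recursive model. Let $a:\mathbb X^*\to[0,\infty)$ be enumerable with a finite sum, and let $\epsilon$ be any positive rational. Uniformly in $a$ and $\epsilon$, there is an enumerable $b:\mathbb Y^*\to[0,\infty)$, vanishing outside $W$, such that*

$$\sum_wb(w)\le\frac1\epsilon\sum_sa(s)\tag{7}$$

*and the mixture $V:=\sum_{w\in W}b(w)Y_w$ satisfies*

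$$\sum_{s:\,V(s)<a(s)}P_\theta(s)\le\epsilon\quad\text{for all supported }\theta.\tag{8}$$

The sum in (8) runs over strings of all lengths.

*Proof.* We start from $b=0$ and increase $b$ in stages, keeping it rational and finitely supported. A *move* is a triple $(w,S,\eta)$, where $w\in W$, the set $S\subset\mathbb X^*$ is finite, and $\eta>0$ is rational. The move is *legal* for a mixture $V$ if

$$\sum_{s\in S}Y_w(s)>\epsilon\qquad\text{and}\qquad V(s)+\eta Y_w(s)<a(s)\ \text{ for all }s\in S.\tag{9}$$

List all moves effectively so that each occurs infinitely often. At stage $j$, check (9) for the $j$-th move and the current $V$. In this check, replace $a(s)$ by its $j$-th lower approximation. Replace $\sum_{s\in S}Y_w(s)$ by a rational lower bound and $V(s)+\eta Y_w(s)$ by a rational upper bound, both accurate to $2^{-j}$. If the check succeeds, add $\eta$ to $b(w)$. The procedure is effective and makes only legal moves.

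Consider the potential

$$\Phi:=\sum_s\min\{V(s),a(s)\},$$

where $V$ is the current mixture. A legal move decreases no term, and it increases the term of each $s\in S$ by $\eta Y_w(s)$. So it raises $\Phi$ by more than $\eta\epsilon$. Since $0\le\Phi\le\sum_sa(s)$ at all stages, we obtain (7).

Now let $V$ be the limit mixture and $E:=\{s:V(s)<a(s)\}$. Suppose that $\sum_{s\in E}Y_w(s)>\epsilon$ for some $w\in W$. Then there are a finite $S\subset E$ and an $\eta>0$ such that $(w,S,\eta)$ is legal for $V$. The intermediate mixtures do not exceed $V$, and the finitely many inequalities (9) are strict. Hence the check succeeds at every sufficiently late stage at which this move is listed. This gives $b(w)=\infty$, contrary to (7).

Therefore $\sum_{s\in E}Y_w(s)\le\epsilon$ for all $w\in W$. Taking $w=\theta^m$, we get (8) from (6) and Fatou's lemma. $\square$

Define the *regret* of Bayesian compression as

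$$R(s):=-\log Y(s)-K(s),$$

so that $\log\mathcal I(x;Y)=\sup_nR(x^n)$. Let $\mathcal J_*(s)$ be given by (4) with $K(w,|s|)$ in place of $K(w)$.

**Theorem 1.** *For every recursive model there is a constant $c$ such that the following holds for all $s$ with $Y(s)>0$, all supported $\theta$, and all $k\in\mathbb Z$.*

*(i) We have $R(s)\ge\log\mathcal J(s)-K(|s|)-c$ and*

$$\sum_{n\ge0}P_\theta\Big(R(x^n)>\log\mathcal J(x^n)+k+K(k)+c\Big)\le2^{-k}.\tag{10}$$

*(ii) We have $R(s)\ge\log\mathcal J_*(s)-c$ and, for every $n$,*

$$P_\theta\Big(R(x^n)>\log\mathcal J_*(x^n)+k+K(k)+c\Big)\le2^{-k}.\tag{11}$$

*Proof.* (i) The function

$$U(s):=\sum_{w\in W}2^{-K(w)}Y_w(s)=Y(s)\,\mathcal J(s)\tag{12}$$

is an enumerable measure of mass at most 1. The coding theorem applied to $2^{-K(|s|)}U(s)$ gives the first claim.

Next, apply Lemma 3 to $a_k(s):=2^{-k-K(s)}$ and $\epsilon=2^{-k}$. We obtain uniformly enumerable weights $b_k$ with $\sum_wb_k(w)\le1$, and their mixtures $V_k$. The function $w\mapsto\sum_k2^{-K(k)}b_k(w)$ is enumerable and sums to at most 1. Hence $b_k(w)\le2^{K(k)+c-K(w)}$ with $c$ independent of $k$, and so

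$$V_k\le2^{K(k)+c}\,U.$$

If $R(s)>\log\mathcal J(s)+k+K(k)+c$, then $a_k(s)>2^{K(k)+c}U(s)\ge V_k(s)$. Thus (10) follows from (8).

(ii) The function $U_*(s):=\sum_{w\in W}2^{-K(w,|s|)}Y_w(s)=Y(s)\mathcal J_*(s)$ is enumerable and sums to at most 1 over all strings. This gives the first claim.

Apply Lemma 3 with $\epsilon=2^{-k}$ to the restriction of $a_k$ to strings of length $n$. By (7), the resulting weights satisfy $\sum_{n,w}b_{k,n}(w)\le1$. As above, $b_{k,n}(w)\le2^{K(k)+c-K(w,n)}$. Their mixture is therefore at most $2^{K(k)+c}U_*$ on strings of length $n$, and (8) yields (11). $\square$

By part (ii), the difference $R(x^n)-\log\mathcal J_*(x^n)$ is bounded in probability, uniformly in $n$ and $\theta$. The finite-sample comparison in [1, Theorem 1] uses the prefix $\theta^m$ instead of the posterior. It requires discretizability conditions and loses about $3\log m$.

Part (i) gives our main result.

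**Theorem 2.** *Let $(P,Q)$ be any recursive model and let $\theta$ be supported. For $P_\theta$-almost all $x$,*

$$\log\mathcal J(x^n)-K(n)-c\le R(x^n)\le\log\mathcal J(x^n)\tag{13}$$

*holds for all but finitely many $n$, and*

$$x\in\mathcal L_Y\iff\sup_n\mathcal J(x^n)<\infty.\tag{14}$$

*In particular, $P_\theta(\mathcal L_Y)=P_\theta\big(\sup_n\mathcal J(x^n)<\infty\big)$.*

*Proof.* Choose a negative $k$ with $k+K(k)+c\le0$. Theorem 1(i) and the Borel–Cantelli lemma give (13).

Almost surely every $R(x^n)$ is finite, by (iv). So if $\mathcal J(x^n)$ is bounded, then $R(x^n)$ is bounded above by (13), which means that $x\in\mathcal L_Y$. Conversely, if $x\in\mathcal L_Y$, then $\mathcal J(x^n)=U(x^n)/Y(x^n)$ is bounded by Lemma 1. $\square$

*Remark:* The measure (12) is itself Bayesian, namely $U=\int P_\theta\,\mathcal S(\theta;Q)\,dQ(\theta)$. By (14), whenever any enumerable semimeasure beats $Y$ by an unbounded factor on model-typical data, this one mixture does so too. By (13), it satisfies $-\log U(x^n)\le K(x^n)$ eventually, almost surely, at every supported parameter. It is enumerable but in general not recursive.

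The theorem of [1] is a special case of the following statement, which concerns one parameter at a time.

**Corollary 1.** *Let $\theta$ be a parameter of a recursive model, and suppose that*

$$\gamma(x):=\inf_m\sup_nQ(\theta^m\mid x^n)>0$$

*for $P_\theta$-almost all $x$. Then (1) holds at $\theta$.*

*Proof.* The hypothesis implies that $\theta$ is supported. Keeping only the term $w=\theta^m$ in (4), we get $\sup_n\mathcal J(x^n)\ge\gamma(x)\,\mathcal I(\theta;Q)$. So Theorem 2 gives the lower line of (1). The upper line is Lemma 2. $\square$

The quantity $\sup_nQ(\theta^m\mid x^n)$ is nonincreasing in $m$. Hence (2) gives $\gamma=1$ almost surely, whether or not $\tau$ is recursive.

## 3 The Case of Boundedly Ambiguous Models

We now ask when (1) holds without any assumption on the posterior. In this section $\Theta$ is a union of effectively closed sets. The union need not be effective, so every open $\Theta$ qualifies.

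Call $\varphi:\mathbb X^{\mathbb N}\to[0,1]$ *simple* if it is a rational convex combination of indicators of finite unions of cylinders. Write $\mu\varphi:=\int\varphi\,d\mu$. The next lemma is an effective form of the minimax argument of Kraft and Le Cam [16]. A related noneffective result for orthogonal kernels appears in [17].

**Lemma 4.** *Let $P^0,P^1$ be recursive kernels on effectively closed sets $F_0,F_1\subset\mathbb Y^{\mathbb N}$, and let $\alpha,\beta$ be rational. Suppose that some Borel set $A$ satisfies $P^0_\theta(A)<\alpha$ on $F_0$ and $P^1_\theta(A)>\beta$ on $F_1$. Then, without knowing $A$, we can effectively find a simple $\varphi$ such that $P^0_\theta\varphi<\alpha$ on $F_0$ and $P^1_\theta\varphi>\beta$ on $F_1$.*

*Proof.* Let $F$ be the disjoint sum of $F_0$ and $F_1$. It is compact, and we may assume it is nonempty. For a Borel set $B$, define $h_B$ on $F$ as $\alpha-P^0_\theta(B)$ on $F_0$ and as $P^1_\theta(B)-\beta$ on $F_1$. If $B$ is a finite union of cylinders, then $h_B$ is continuous. Let $H$ be the convex hull of these continuous functions.

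Suppose that $H$ misses the open cone of strictly positive continuous functions on $F$. By the Hahn–Banach and Riesz theorems, there is a probability measure $\pi$ on $F$ with $\int h\,d\pi\le0$ for all $h\in H$. Approximate $A$ by finite unions of cylinders in the measure $\int_{F_0}P^0_\theta\,d\pi+\int_{F_1}P^1_\theta\,d\pi$. In the limit we get $\int h_A\,d\pi\le0$, which is impossible because $h_A>0$ everywhere.

So some member of $H$ is strictly positive. By compactness its coefficients can be taken rational, and the required $\varphi$ exists.

For a suitable $\varphi$ and each $i\in\{0,1\}$, every sequence has a prefix that either is enumerated into the complement of $F_i$ or certifies the required strict inequality for $P^i$, as in (iv). Finitely many of the corresponding cylinders cover $\mathbb Y^{\mathbb N}$. Conversely, two such finite covers prove that $\varphi$ is suitable. We can therefore search for $\varphi$ together with the covers. $\square$

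**Theorem 3.** *Let $(P,Q)$ be a recursive model whose parameter set is a union of effectively closed sets.*

*(i) If the model is $C$-ambiguous for some $C<\infty$, then (1) holds for all $\theta\in\Theta$.*

*(ii) The following statements are equivalent:*

- *(a) The model is 1-ambiguous.*
- *(b) For every recursive prior $Q'\ll Q$, the model $(P,Q')$ satisfies (1) on $\Theta$.*
- *(c) For every $v\in W$, the model $(P,Q_v)$ satisfies (1) on $\Theta$.*

*Proof.* (i) We may take $C$ to be an integer. By Lemma 2, it suffices to consider $\theta\notin\mathcal L_Q$. Choose an effectively closed $F$ with $\theta\in F\subset\Theta$.

For $k\ge1$, the set $\{\mathcal I(\cdot;Q)>2^k\}$ is effectively open, contains $\theta$, and has $Q$-measure at most $2^{-k}$. Enumerate it as a disjoint union of cylinders $[w_{k,j}]$, $j=1,2,\dots$ Apply Lemma 4 with the constant kernel $P^0\equiv Y$ on $F_0=\mathbb Y^{\mathbb N}$, the kernel $P^1=P$ on $F_1=F\cap[w_{k,j}]$, and $A=A_{w_{k,j}}$. We effectively obtain simple functions such that

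$$Y\varphi_{k,j}<C\,Q(w_{k,j})+2^{-k-j},\qquad P_{\theta'}\varphi_{k,j}>1-2^{-k}\ \text{ for }\theta'\in F\cap[w_{k,j}].$$

Then $t:=\sum_{k,j}\varphi_{k,j}$ is a $Y$-test with integral at most $C+1$.

Let $j(k)$ be the index for which $\theta\in[w_{k,j(k)}]$. We have $\sum_kP_\theta(1-\varphi_{k,j(k)})<\infty$, so $\varphi_{k,j(k)}(x)\to1$ and $t(x)=\infty$ for $P_\theta$-almost all $x$. Lemma 1 gives $P_\theta(\mathcal L_Y)=0$.

(ii) Assume (a). Since

$$Q(w)\ge Y(A_w)=Q(w)+\int_{\Theta\setminus[w]}P_\theta(A_w)\,dQ(\theta),$$

we have $P_\theta(A_w)=0$ for $Q$-almost all $\theta\notin[w]$. The same then holds $Q'$-almost everywhere, so $\int P_\theta(A_w)\,dQ'(\theta)=Q'(w)$. Thus $(P,Q')$ is 1-ambiguous, and (b) follows from (i). Clearly (b) implies (c).

Assume (c) and fix $w$. Let $A_w$ be the complement of the union of the sets $\mathcal L_{Y_v}$ over all $v\in W\setminus\{w\}$ with $|v|=|w|$. A parameter $\theta\in\Theta\cap[w]$ is not random for any of these $Q_v$, so $P_\theta(A_w)=1$. Also $Y_v(A_w)=0$ for each of these $v$. Hence

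$$Y(A_w)=\sum_{v\in W,\ |v|=|w|}Q(v)\,Y_v(A_w)\le Q(w),$$

which proves (a). $\square$

Part (i) covers a common form of nonidentifiability.

*Example 1 (interchangeable labels).* Let $\rho:\mathbb Y^{\mathbb N}\to[0,1]^d$ decode $d$ interleaved digit expansions, and let $\Theta=\rho^{-1}(O)$ for an open $O\subset(0,1)^d$. Consider a recursive model in which the law $\tilde Q$ of $\rho(\theta)$ has a density and is invariant under a finite group $G$ of homeomorphisms of $O$. Suppose that some Borel map $f$ recovers the orbit, i.e., $P_\theta(f(x)\in G\rho(\theta))=1$ for all $\theta\in\Theta$. This is the situation of a finite mixture with a symmetric prior whose components can be estimated up to relabeling.

The set $B_w:=G\rho(\Theta\cap[w])$ is Borel and $G$-invariant. Hence $A_w:=f^{-1}(B_w)$ has full $P_\theta$-measure for $\theta\in\Theta\cap[w]$, and

$$Y(A_w)=\tilde Q(B_w)\le|G|\,Q(w).$$

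So (1) holds at every parameter. Neither computability of $f$ nor a rate of convergence is needed.

## 4 Some Limiting Examples

From now on $\mathbb Y=\{0,1\}$. The first example shows that, without identifiability, no zero–one law can take the place of Theorem 2.

*Example 2 (one column is observed).* Split the digits of $\theta$ recursively into infinitely many sequences $\theta^{(1)},\theta^{(2)},\dots$ Let $Q$ be uniform. With probability $2^{-i}$, let the data consist of the symbol $i$ followed by $\theta^{(i)}$. Then

$$P_\theta(\mathcal L_Y)=\sum_{i:\ \theta^{(i)}\in\mathcal L_Q}2^{-i}.$$

Fill each column either with zeros or with one fixed random sequence. All parameters so obtained are nonrandom, and they realize every value in $[0,1]$.

The constant $C$ in Theorem 3(i) cannot be allowed to grow with $|w|$, even slowly.

*Example 3 (sparse hidden digits).* Let $Q$ be uniform, and let the data be $\theta$ with the digits at positions in $N$ deleted. Here $N$ is an infinite recursive set with an infinite complement. Condition (5) holds with $2^{|N\cap\{1,\dots,|w|\}|}$ in place of $C$. By the choice of $N$, this factor can be kept at most any given recursive nondecreasing unbounded function of $|w|$ with positive integer values. Yet a parameter that vanishes on $N$ and is random elsewhere is nonrandom and produces $Y$-random data.

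Nor can the effectively closed sets in Theorem 3 be replaced by compact ones.

*Example 4 (a perfect estimator is not enough).* Let $z$ be the binary expansion of Chaitin's $\Omega$. It is random for the uniform measure, and it is the limit of uniformly recursive sequences $z_1,z_2,\dots$ Put

$$\Theta:=\{0^\infty,\,1z\}\cup\{1z_j:j\ge1\}.$$

Let $Q$ give mass $1/2$ to $0^\infty$ and mass $2^{-j-1}$ to $1z_j$. Let $P_{0^\infty}$ be uniform, and let $P_{1y}$ be concentrated on $y$.

This model is recursive, and $\Theta$ is compact and equals the support of $Q$. The map that returns $1x$ if $1x\in\Theta$, and $0^\infty$ otherwise, is a perfect estimator. The $Q$-test

$$t(\theta):=\sum_{j\ge1}\mathbf 1\big\{\theta\notin\{0^\infty,1z_1,\dots,1z_j\}\big\}$$

is infinite at $1z$, so $1z\notin\mathcal L_Q$. However, $Y$ dominates half of the uniform measure, so $z\in\mathcal L_Y$ and $P_{1z}(\mathcal L_Y)=1$.

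## 5 Disjointness of Conditionally Random Sets

The conditionally random sequences form the sets

$$\mathcal L_{P|\theta}:=\Big\{x:\sup_n2^{-K(x^n|\theta)}/P_\theta(x^n)<\infty\Big\}.$$

Dębowski [1, end of Section 2] conjectured that these sets are pairwise disjoint under assumption (2). The conjecture fails, because the sample size in (2) may depend on the parameter.

**Proposition 1.** *There is a recursive model on $\Theta=\{0,1\}^{\mathbb N}$ that satisfies (2) with a recursive $\tau$ and has two distinct parameters with a common conditionally random sequence.*

*Proof.* For $i\in\{0,1\}$, $k\ge0$, and $y\in\{0,1\}^{\mathbb N}$, put

$$g(i0^k1y):=0^{2k+i}1y,\qquad g(i0^\infty):=0^\infty.$$

The map $g$ is recursive. Let $P_\theta$ be concentrated on $g(\theta)$. Let $Q$ spread the mass $q_{2k+i}$ uniformly over $[i0^k1]$, where $q_j:=2^{-j^2}-2^{-(j+1)^2}$. Then $Y(0^n)=2^{-n^2}$. For a string $w$ with first digit $i$, put $\tau(w):=2|w|+i$.

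If $\theta=i0^k1y$ and $m\ge k+2$, then the first $2m+i$ symbols of $g(\theta)$ determine $\theta^m$. So the posterior in (2) equals 1. If $\theta=i0^\infty$ and $n=2m+i$, then $[i0^m1]\subset[\theta^m]$ gives

$$Q(\theta^m\mid0^n)\ge q_n/Y(0^n)=1-2^{-2n-1}.$$

Thus (2) holds for all $\theta$. But $0^\infty$ belongs to $\mathcal L_{P|\theta}$ both for $\theta=0^\infty$ and for $\theta=10^\infty$. $\square$

The conjectured conclusion does hold for perfect estimators on the parameter sets of Section 3. For effectively compact classes of measures, it was obtained in [6, Theorem 8.10] from a lower semicontinuous separating function. Borel measurability turns out to suffice.

**Theorem 4.** *Suppose that a recursive model has a perfect estimator and that $\Theta$ is a union of effectively closed sets. Then the sets $\mathcal L_{P|\theta}$, $\theta\in\Theta$, are pairwise disjoint.*

*Proof.* Let $f$ be the estimator and let $\theta\ne\theta'$. Choose disjoint effectively closed subsets $F_0\ni\theta$ and $F_1\ni\theta'$ of $\Theta$. Lemma 4 with $A=f^{-1}(F_1)$ yields a recursive sequence of simple functions such that

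$$P_\theta\varphi_k<2^{-k},\qquad P_{\theta'}(1-\varphi_k)<2^{-k}.$$

By Lemma 1 relativized to $\theta$, the sum $\sum_k\varphi_k$ is finite on $\mathcal L_{P|\theta}$. Likewise, $\sum_k(1-\varphi_k)$ is finite on $\mathcal L_{P|\theta'}$. The two sums cannot both be finite at one point. $\square$

If the sample size in (2) depends only on $m$, then the limit of the posterior modes is a perfect estimator. This is so for the uniformly discretizable models of [1]. Hence the conjecture is true for all such models whose parameter set is a union of effectively closed sets.
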